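# Personalized Federated Invariant Learning from an Anchor: Matching Square-Root Query Bounds in the Linear Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated invariant learning, the global invariant features act as an anchor: given the label, personalized invariant features depend on the anchor and shortcuts do not. FedPIN (Tang et al., 2024a) builds on this signature and has a convergence rate of the same order as FedAvg. We ask how much communication is needed to turn an anchor into a personalized invariant predictor. We study the linear Gaussian model with an exact anchor and population statistics, and we count queries in which a client applies a function of its covariance to one vector. Let $k$ be the dimension of the invariant features and $m\le k/\log k$ that of the anchor. With bounded heterogeneity and a constant spectral gap, the worst-case number of queries for a small constant excess error is

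$$\Theta\Big(\frac{k}{m+\sqrt k}\Big).$$

The lower bound holds for every adaptive randomized learner and needs only a constant number of clients. Its instances have input dimension $k^4$. In input dimension $2k$, with shortcuts of bounded strength, we prove the lower bound $\Omega(k/(m+\sqrt{k\log k}))$. The matching algorithm never puts weight on a shortcut and does not need to recover the invariant subspace.

## 1. Introduction

A classifier that relies on a shortcut, such as the background of a photograph, fails when the shortcut changes. Personalized federated learning makes shortcuts harder to detect, because useful personalized features also vary between clients. Tang et al. (2024a) separate the two with a causal signature. Once the label is fixed, shortcuts are independent of the global invariant features, while personalized invariant features are not. Their algorithm, FedPIN, learns the global features as an anchor and then personalizes around it.

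They bound the gradient of the global objective at the FedAvg rate and, under strong convexity, transfer this rate to the personalized models. No dimension appears explicitly in either bound. This suggests that removing shortcuts might cost no more communication than ordinary training. We therefore ask: **once the anchor is available, how many exchanges are needed to learn the personalized invariant predictor?**

One might expect a dimension-free answer. One might instead expect $k$ exchanges, one to certify each invariant direction. For a small anchor and a constant spectral gap, the answer is $\sqrt k$. The reason is that $q$ exchanged vectors have about $q^2$ inner products with one another and $qm$ with the anchor. Each inner product is worth one of the $k$ unknown coordinates of the predictor, so the threshold is $q(q+m)\approx k$.

Our contributions, all in the linear Gaussian model, are as follows.

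- **Lower bound.** We construct well-conditioned federations with a constant number of clients and a constant gap, in which the invariant predictor is identifiable. If $(q+1)(q+m)=o(k)$, no learner making $q$ queries improves on the anchor alone by more than $o(1)$ (Theorem 4.4). A second construction has input dimension only $2k$ and loses at most a factor $\sqrt{\log k}$.
- **Upper bound.** We give an algorithm, FedPAT, that works on every federation with a spectral gap. For a constant gap and $m\le k/\log k$, it matches the lower bound up to a constant factor (Theorem 4.3 and Corollary 4.5).
- **Consequence for FedPIN.** Suppose training uses population gradients, with any number of local steps. For $m\le\sqrt k$, the product of rounds, clients per round and input-layer width must then be $\Omega(\sqrt k)$ in the worst case (Corollary 4.6).

The lower bounds count queries. They are not bounds on the number of bits in an arbitrary protocol.

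## 2. Related Work

**Invariant Learning.** Rosenfeld et al. (2021) bound the number of environments needed in a Gaussian model like ours. Chen et al. (2022) and Wang et al. (2022) reduce this number by using covariances. FedSDR (Tang et al., 2024b) treats personalization with environment labels, and Zhou et al. (2026) give a conditional computational barrier. These works do not determine the communication cost, and we know of no earlier bound on it for the anchored problem.

**Communication Lower Bounds.** Arjevani & Shamir (2015) and Hanzely et al. (2020) prove round lower bounds governed by condition numbers and heterogeneity. These quantities are constant in our instances. Conditioning on a hidden rotation is standard in matrix–vector lower bounds (Simchowitz et al., 2018; Chewi et al., 2023).

**Square-Root Laws.** Paterson & Stockmeyer (1973) evaluate a polynomial of degree $n$ with $O(\sqrt n)$ nonscalar multiplications, and prove optimality by counting coefficients. Both ideas influence our arguments. Amsel et al. (2025) learn a matrix from a known $n$-dimensional linear family with $\tilde O(\sqrt n)$ products. Our target involves an unknown projection that cannot itself be queried.

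**Algebraic Tools.** Growing a stable subspace from a seed is the spinning step of Parker (1984). Our gap condition is a form of quantum expansion (Hastings, 2007). Obtaining such expansion from Cayley graphs is due to Harrow (2008).

## 3. Problem Formulation

**Notations.** $\mathrm Q(t)$ is the probability that a standard Gaussian exceeds $t$. We write $\Pi_L$ for the orthogonal projection onto $L$, $[A,B]$ for $AB-BA$, and $\|\cdot\|_F$ for the Frobenius norm.

### 3.1. Causal Setup

Client $0$ wants a predictor, and clients $u\in[N]$ help it. At every client, $Y$ is uniform on $\{\pm1\}$ and $X=\Gamma(Z_C,Z_S)\in\mathbb R^d$, where $\Gamma$ is a shared, unknown, invertible matrix. Given $Y$, the invariant features $Z_C\in\mathbb R^k$, $k\ge2$, are independent of the shortcuts $Z_S$. At client $u$,

$$X\mid Y\sim\mathcal N(Y\mu_u,\Sigma_u),\qquad \Sigma_u\succ0.$$

As in Tang et al. (2024a), $Z_C$ includes both the global and the personalized invariant features.

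Let $W$ be the space of vectors $w$ for which $w^\top X$ depends only on $Z_C$. The **anchor** is an $m$-dimensional subspace $\mathcal A\subseteq W$, $m\ge1$, whose features have the same class-conditional law at all clients. We use the inner product $\langle x,y\rangle=x^\top\Sigma_0y$ and put $P=\Pi_W$.

**Definition 3.1 (Optimal Personalized Invariant Predictor).** A test environment replaces the law of $Z_S$ given $Y$ at client $0$ by any other law, keeping conditional independence. The out-of-distribution (OOD) error of a classifier is the supremum of its error over test environments. The optimal predictor is $\operatorname{sign}(w^{\star\top}X)$, where $w^\star=P\Sigma_0^{-1}\mu_0$.

This predictor has error $\mathrm Q(\|w^\star\|)$ in every environment. No classifier has smaller OOD error, because this is the Bayes error when $Z_S$ is independent of $Y$.

### 3.2. Quantitative Signature

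**Assumption 3.2.** We have $\Sigma_u\preceq\kappa\Sigma_0$ for all $u$. For some $\gamma\in(0,1]$, the operators $T_u=\kappa^{-1}\Sigma_0^{-1}\Sigma_u$ satisfy

$$\frac1N\sum_{u=1}^N\|[T_u,A]\|_F^2\ge\gamma\|A\|_F^2\quad\text{for every traceless linear map }A:W\to W.\tag{1}$$

Suppose $A$ is the traceless part of a projection. The left side of (1) then measures the class-conditional covariance between two complementary groups of invariant features. So (1) is a spectral form of the requirement that invariant features depend on one another given $Y$.

**Lemma 3.3.** *Each $T_u$ is self-adjoint, has spectrum in $[0,1]$, and commutes with $P$. Moreover, $W$ is the smallest subspace that contains $\mathcal A$ and is stable under every $T_u$.*

The anchor and the client distributions therefore identify $w^\star$.

### 3.3. Query Model

The learner sits at client $0$. It knows $\Sigma_0$, all the means, a basis of $\mathcal A$, and $k,\kappa,\gamma$.

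A **query** consists of a client $u$, a vector $x\in\mathbb R^d$ and a real function $f$. Its answer is $f(T_u)x$. Queries may be adaptive and randomized, arithmetic is exact, and the output may be any classifier.

This oracle is generous, since it covers exact local linear solves. We also consider the weaker **plain product** $\Sigma_ux$, which is the gradient of a quadratic local loss.

## 4. Methodology

All proofs are in the appendices.

### 4.1. Global Step: Anchor Widening

We first enlarge the anchor to a subspace $L\subseteq W$ of a prescribed dimension $s$. Start from $L=\mathcal A$ and visit a uniformly random client $u$. Repeatedly draw a Gaussian $x\in L$ and add $T_ux$ to $L$. End the visit when an answer already lies in $L$, and move to a new random client. Stop as soon as $\dim L=s$.

**Lemma 4.1.** *For $m\le s\le k/2$, widening uses at most $s-m+4\gamma^{-1}\log_2k$ plain products in expectation.*

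### 4.2. Personalized Step: Residual Transport

Projecting a residual $r$ onto $L$ typically keeps only an $s/k$ fraction of its invariant part. To recover the rest, we move $r$ by random unitary maps that preserve $W$, project onto $L$ along the way, and move the projections back.

Let $U_1,\dots,U_{2\ell}$ be independent copies of $\exp(\pm\mathrm iT_u)$, with $u$ and the sign uniform. Put $G_t=U_t\cdots U_1$ and

$$y=\operatorname{Re}\ \frac1\ell\sum_{t=\ell+1}^{2\ell}G_t^*\,\Pi_L\,G_t\,r.\tag{2}$$

One forward pass and one backward pass compute $y$. Together they take $16\ell$ real queries.

**Lemma 4.2.** *We always have $y\in W$. If $\ell\ge3\gamma^{-1}\log k$, then*

$$\mathbb E\Big\|\frac ks\,y-Pr\Big\|^2\le\frac{12k}{\gamma s\ell}\,\|Pr\|^2.$$

The cost is about $s+\ell$, while the accuracy depends on the product $s\ell$. This produces the square root.

### 4.3. Algorithm: FedPAT

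**Algorithm 1** FedPAT: **P**ersonalization by **A**nchor **T**ransport

1. Set $s=\max\{m,\min\{\lfloor k/2\rfloor,\lceil\sqrt{k/\gamma}\rceil\}\}$ and $\ell=\lceil\gamma^{-1}\max\{96k/s,\,3\log k\}\rceil$.
2. If $s>m$, widen $\mathcal A$ to a subspace $L$ of dimension $s$. Otherwise set $L=\mathcal A$. Set $w=0$.
3. Repeat $J$ times, with fresh unitaries:
   - Set $r_0=\Sigma_0^{-1}\mu_0-w$, and compute $r_t=U_tr_{t-1}$ for $t=1,\dots,2\ell$.
   - Set $z=0$, and update $z\leftarrow U_t^*(z+\mathbf 1_{t>\ell}\,\Pi_Lr_t)$ for $t=2\ell,\dots,1$.
   - Set $y=\operatorname{Re}z/\ell$. If $y\ne0$, update $w\leftarrow w+\langle r_0,y\rangle y/\|y\|^2$.
4. Return $\operatorname{sign}(w^\top X)$.

### 4.4. Theoretical Analysis

**Upper Bound.** The cost of FedPAT does not depend on $d$ or $N$.

**Theorem 4.3.** *Under Assumption 3.2, every iterate of FedPAT lies in $W$. The output satisfies $\mathbb E\|w-w^\star\|^2\le2^{-J}\|w^\star\|^2$, and its expected OOD error is at most $\mathrm Q(\|w^\star\|)+2^{-J-1}$. For $J\ge1$, the expected number of queries is*

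$$O\Big(J\Big(\frac{k}{\gamma m+\sqrt{\gamma k}}+\frac{\log k}{\gamma}\Big)\Big).$$

*The same guarantees hold with plain products, at an extra factor $O(\log(k/\gamma))$.*

**Lower Bound.** In our hard federations, the shortcuts consist of copies of the invariant block with the same covariances. Only their lack of a connection to the anchor distinguishes them.

**Theorem 4.4.** *There are absolute constants $k_0,N_0,\gamma_0>0$ with the following property. Let $k\ge k_0$ be even, $1\le m\le k/(2N_0)$, $\beta\ge0$ and $\rho>0$. There are two distributions over federations, each satisfying Assumption 3.2 with $N\le N_0$, $\kappa=3/2$ and $\gamma=\gamma_0$. Under each, every learner making at most $q\le\sqrt k$ queries has expected OOD error at least*

$$\mathrm Q(\beta+\rho\delta).$$

*The two distributions have the following parameters.*

*(i) $d=k^4$ and $\delta^2=2(m+q)(2q+1)/k$.*

*(ii) $d=2k$, $\mathbb E\|\mu_0\|^2=\beta^2+2\rho^2$, and $\delta^2=\big[4(q+1)(m+q)+27(q+2)\sqrt{k\log k}\big]/k$.*

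*In both cases, for fixed $\beta,\rho$ and $k\to\infty$, the optimal OOD error tends in probability to $\mathrm Q(\sqrt{\beta^2+\rho^2})$. If $m=o(k)$, the error of the best anchor-only predictor tends in probability to $\mathrm Q(\beta)$.*

For example, take $m=1$, $\beta=1$ and $\rho=3$ in (i). After $o(\sqrt k)$ queries, every learner still has the anchor's error of about $16\%$. After $O(\sqrt k)$ queries, FedPAT has error below $0.1\%$.

**Tight Complexity.** Consider all federations with dimensions $k$ and $m$, with $N\le N_0$, $\kappa=3/2$ and gap $\gamma_0$. Let $q^\star(k,m)$ be the least query budget that guarantees expected OOD error within $0.01$ of optimal on all of them.

**Corollary 4.5.** *For all sufficiently large even $k$ and $1\le m\le k/\log k$,*

$$q^\star(k,m)=\Theta\Big(\frac{k}{m+\sqrt k}\Big).$$

*If the class is restricted to $d=2k$, the budget is still $\Omega\big(k/(m+\sqrt{k\log k})\big)$.*

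Enlarging the anchor thus has no effect on the order of the cost until $m$ reaches $\sqrt k$. Beyond that point the cost is of order $k/m$.

**Consequence for FedPIN.** Suppose a client's networks read $X$ through input layers $\Phi\in\mathbb R^{d\times p}$, with $p$ units in total. Its population loss then depends on $\Phi$ only through $\Phi^\top\Sigma_u\Phi$ and $\Phi^\top\mu_u$, whatever the later layers are. This includes FedPIN's global and local losses.

**Corollary 4.6.** *Let $k,m$ be as in Corollary 4.5. Suppose each loss is a differentiable function of $\Phi^\top\Sigma_u\Phi$, $\Phi^\top\mu_u$ and the remaining parameters. A method runs $T$ rounds with $M$ clients per round, and each client takes any number of population gradient steps. If the method meets the guarantee defining $q^\star$, then*

$$TMp=\Omega\Big(\frac{k}{m+\sqrt k}\Big),$$

*even when it is given the exact anchor.*

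**Remark 4.7.** This does not contradict the stationarity bound in Theorem 4.9 of Tang et al. (2024a). It shows that, for fixed $M$, $p$ and $m$, no such rate with dimension-free constants can hold for OOD error. The cost comes from invariance. On the same federations, the pooled covariance has condition number at most $3$. Gradient descent therefore finds the pooled linear discriminant to relative accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ queries.

## 5. Conclusion

In the linear Gaussian model with a constant gap, an anchor identifies the personalized invariant predictor. For $m\le k/\log k$, computing that predictor takes $\Theta(k/(m+\sqrt k))$ queries in the worst case.

Several questions remain open. We do not know whether the factor $\sqrt{\log k}$ for $d=2k$ is needed, or whether the dependence on $\gamma$ is optimal. We also leave open finite-sample guarantees and bit lower bounds for arbitrary protocols.

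## A. Algorithm Design and Upper Bound

### A.1. Proof of Lemma 3.3 and Lemma 4.1

*Proof of Lemma 3.3.* Self-adjointness and the spectral bound follow from $\langle x,T_uy\rangle=\kappa^{-1}x^\top\Sigma_uy$.

Let $W'$ consist of the vectors whose features depend only on $Z_S$. Conditional independence gives $w^\top\Sigma_uw'=0$ for all $w\in W$, $w'\in W'$ and all clients. Taking $u=0$ shows that $W'=W^\perp$. The other clients then give $T_uW\subseteq W$, so $T_u$ commutes with $P$.

If a nonzero subspace $L\subseteq W$ is stable under every $T_u$, then $\Pi_L$ commutes with every $T_u$. By (1), its traceless part on $W$ is zero. Hence $L=W$. ∎

*Proof of Lemma 4.1.* Each query either raises the dimension or ends a visit. It therefore suffices to bound the number of visits.

Suppose a visit starts with $\dim L=j<s$. Let $\nu_u\le j$ be the rank of $(I-\Pi_L)T_u\Pi_L$. Then

$$\|[T_u,\Pi_L]\|_F^2=2\|(I-\Pi_L)T_u\Pi_L\|_F^2\le2\nu_u.$$

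The traceless part of $\Pi_L$ has squared norm $j(1-j/k)\ge j/2$. By (1), $\mathbb E_u\nu_u\ge\gamma j/4$. Since $\log_2(1+x)\ge x$ on $[0,1]$,

$$\mathbb E_u\log_2(1+\nu_u/j)\ge\gamma/4.$$

Almost surely, a visit that does not reach dimension $s$ ends with a $T_u$-stable subspace. That subspace has dimension at least $j+\nu_u$. The sum of $\log_2(1+\nu_u/j)$ over all visits is therefore at most $\log_2s+1\le\log_2k$. Taking expectations bounds the expected number of visits by $4\gamma^{-1}\log_2k$. ∎

### A.2. Proof of Lemma 4.2

*Proof.* Every $U_t$ commutes with $P$, and $L\subseteq W$. So $y$ lies in $W$ and depends on $r$ only through $v=Pr$. We work in the complexification of $W$. Inequality (1) extends to complex matrices by separating real and imaginary parts.

Let $\mathcal E(A)=\mathbb E[UAU^*]=\mathbb E[U^*AU]$, where $U$ is distributed as $U_1$. This map is self-adjoint and fixes the identity.

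Fix $u$ and use an orthonormal eigenbasis of $T_u$, with eigenvalues $\tau_i$. Averaging over the sign multiplies $A_{ij}$ by $\cos(\tau_i-\tau_j)$. The commutator with $T_u$ multiplies $A_{ij}$ by $\tau_i-\tau_j$. For $|x|\le1$ we have $0\le\cos x\le1-x^2/3$. By (1), on traceless matrices $\mathcal E$ is positive semidefinite with norm at most $\lambda=1-\gamma/3$.

Put $\Delta=(k/s)\Pi_L-I$. This matrix is traceless and $\|\Delta\|_F^2\le k^2/s$. The vector $(k/s)y-v$ is the real part of

$$\frac1\ell\sum_{t=\ell+1}^{2\ell}\xi_t,\qquad \xi_t=G_t^*\Delta G_tv.$$

For $t\le t'$, the product $U_{t'}\cdots U_{t+1}$ is independent of $G_t$. Hence

$$\mathbb E\langle\xi_t,\xi_{t'}\rangle=\operatorname{tr}\big(\Delta\,\mathcal E^{t'-t}(\Delta)\,\mathcal E^t(vv^*)\big).$$

For $t>\ell$ we have $\lambda^t\le1/k$, so

$$\|\mathcal E^t(vv^*)\|_{\rm op}\le(1/k+\lambda^t)\|v\|^2\le2\|v\|^2/k.$$

It follows that $|\mathbb E\langle\xi_t,\xi_{t'}\rangle|\le\lambda^{t'-t}(2k/s)\|v\|^2$. Finally,

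$$\sum_{t,t'}\lambda^{|t-t'|}\le\frac{2\ell}{1-\lambda}=\frac{6\ell}{\gamma}.$$

Dividing by $\ell^2$ proves the claim. ∎

### A.3. Proof of Theorem 4.3

*Proof.* **Convergence.** By induction, $w\in W$, so $Pr_0=w^\star-w$. Since $y\in W$, we have $\langle r_0,y\rangle=\langle w^\star-w,y\rangle$. The update therefore minimizes the distance to $w^\star$ along $y$. It does at least as well as the step $(k/s)y$. By Lemma 4.2, each stage reduces the expected squared distance by a factor of at least $8$.

**Error.** If $w^\star=0$, then $w=0$ throughout. Otherwise, let $\varepsilon=\|w-w^\star\|^2/\|w^\star\|^2\le1$.

A nonzero $w\in W$ has error $\mathrm Q(\langle w,w^\star\rangle/\|w\|)$ in every environment. The cosine between $w$ and $w^\star$ is at least $\sqrt{1-\varepsilon}\ge1-\varepsilon$. Since $\mathrm Q$ is convex on $[0,\infty)$, the error is at most $\mathrm Q(\|w^\star\|)+\varepsilon/2$. The same bound holds for $w=0$.

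**Cost.** The expected total is $O(s-m+\gamma^{-1}\log k+J\ell)$.

- If $m\ge\sqrt{k/\gamma}$, then $s=m$ and $k/(\gamma s)=k/(\gamma m)$.
- Otherwise $s-m\le\sqrt{k/\gamma}+1$ and $k/(\gamma s)\le\max\{3/\gamma,\sqrt{k/\gamma}\}$.

Both cases give the stated bound.

**Plain products.** Replace each exponential by a Taylor polynomial of degree $O(\log(k\ell))$ with operator error at most $\eta=1/(32k\ell)$. These polynomials still commute with $P$. Each term of (2) contains at most $4\ell$ of them. So $(k/s)y$ changes by at most

$$k\big((1+\eta)^{4\ell}-1\big)\|Pr\|\le\|Pr\|/4.$$

Each stage now multiplies the expected squared distance by at most $(8^{-1/2}+1/4)^2<1/2$. ∎

## B. Lower Bound

### B.1. Construction of the Hard Federations

**Lemma B.1.** *There are constants $N_0,\gamma_0>0$ with the following property. For every even $k\ge4$ and $m\le k/(2N_0)$, there are $N\le N_0$ symmetric orthogonal matrices $h_u\in\mathbb R^{k\times k}$ and orthonormal vectors $a_1,\dots,a_m$ such that:*

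- *$a_i^\top h_ua_j=0$ for all $i,j,u$;*
- *$N^{-1}\sum_u\|[h_u,A]\|_F^2\ge9\gamma_0\|A\|_F^2$ for all traceless $A$.*

*Proof.* Kassabov (2007, Theorem 3) gives generating sets of bounded size whose Cayley graphs on the symmetric groups are expanders. Equivalently (Section 1 there), some constant $\epsilon\in(0,1)$ has the following property. In any unitary representation without invariant vectors, every unit vector is moved at least $\epsilon$ by some generator. Every permutation is a product of two involutions, so we may use involutions and the constant $\epsilon/2$.

Let $s_1,\dots,s_b$ be their matrices in the standard representation of $\mathrm{Sym}(k/2+1)$ on $\mathbb R^{k/2}$. This representation is irreducible over $\mathbb C$, so conjugation has no nonzero traceless fixed point. Thus

$$\sum_j\|[s_j,A]\|_F^2\ge(\epsilon^2/4)\|A\|_F^2\qquad\text{for traceless }A.$$

Put $s_0=I$, $\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. The $h_u$ are the $N=b+2$ matrices $\sigma_z\otimes I$ and $\sigma_x\otimes s_j$, $0\le j\le b$.

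Expand a traceless matrix as $A=\sum_\sigma\sigma\otimes A_\sigma$, where $\sigma$ ranges over $I,\sigma_x,\sigma_z,\sigma_x\sigma_z$. Commutators with any $h_u$ keep these four components orthogonal. Each $\sigma\ne I$ anticommutes with $\sigma_x$ or $\sigma_z$. The component $A_I$ is traceless, so the preceding inequality applies to it. Together these facts give

$$\sum_u\|[h_u,A]\|_F^2\ge(\epsilon^2/4)\|A\|_F^2.$$

For the anchor, choose orthonormal $a'_1,\dots,a'_m\in\mathbb R^{k/2}$. Then choose orthonormal $a''_1,\dots,a''_m$ orthogonal to all the vectors $s_ja'_i$. This is possible because $Nm\le k/2$. The vectors $a_i=(a'_i,a''_i)/\sqrt2$ have the required property. ∎

Take $k_0\ge\max\{1000,N_0\}$. The latent space is $\mathbb R^{k\times D}$ with the Frobenius inner product, so $d=kD$. Let $H_u$ denote left multiplication by $h_u$.

Given a unit vector $e\in\mathbb R^D$ and a matrix $B\in\mathbb R^{k\times D}$, define the following objects in latent coordinates.

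- The covariances are $\Sigma_0=I$ and $\Sigma_u=I+H_u/2$.
- The invariant space is $W=\{ve^\top:v\in\mathbb R^k\}$. The shortcuts are the coordinates in $W^\perp$.
- The anchor is spanned by $a_1e^\top,\dots,a_me^\top$.
- Every client has mean $\beta a_1e^\top+B$.

Observed vectors are the images of latent vectors under an independent Haar-distributed orthogonal map $O$.

Each $H_u$ preserves $W$ and $W^\perp$, so conditional independence holds. By Lemma B.1, the anchor has the same law at all clients. Assumption 3.2 holds with $\kappa=3/2$, since $T_u=(2I+H_u)/3$.

The test environment changes only the shortcut mean. The latent test mean is $\mu'=\beta a_1e^\top+B'$. The two distributions are as follows.

**(i)** Take $D=k^3$, let $e$ be uniform on the sphere, and put $B=\rho\sqrt{D/k}\,[I_k\ \ 0]$. The test removes the shortcut signal: $B'=Bee^\top$.

**(ii)** Take $D=2$, $e=(1,0)^\top$ and $B=\rho k^{-1/2}(g_1,g_2)$, with independent standard Gaussian columns $g_1,g_2$. The test reverses the shortcut: $B'=\rho k^{-1/2}(g_1,-g_2)$.

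In both cases $\|w^\star\|=\|\beta a_1+Be\|$. The vector $Be$ is rotationally symmetric and $\|Be\|\to\rho$ in probability. This proves the last two assertions of Theorem 4.4.

### B.2. Reduction to a Subspace

Fix the learner's random seed, and assume that it makes exactly $q$ queries. We generate $O$ gradually on a growing subspace $K$. At each stage, given everything generated so far, $O$ is uniform among the orthogonal maps with the current restriction to $K$.

Initially, $K$ is spanned by $B$ and the anchor vectors. We generate their images and give them to the learner. We answer the $t$-th query $(u_t,x,f)$ in two steps.

1. Choose a unit vector $\xi\perp OK$ with $x\in OK+\mathbb R\xi$, using only the images already generated. Conditionally, $O^\top\xi$ is uniform on the unit sphere of $K^\perp$. Generate it by normalizing $\Pi_{K^\perp}Z_t$, where $Z_t$ is a fresh standard Gaussian matrix. Add $Z_t$ to $K$. Now $x_t=O^\top x$ lies in $K$.
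2. Generate $OH_{u_t}x_t$. Its component in $OK$ is already determined. Its remaining component has length $\operatorname{dist}(H_{u_t}x_t,K)$ and a uniform direction in $(OK)^\perp$. Add $H_{u_t}x_t$ to $K$.

Since $H_u^2=I$, the answer $f(T_{u_t})x$ is a known linear combination of $x$ and $OH_{u_t}x_t$. Both steps preserve the conditional uniformity of $O$. The matrices $Z_1,\dots,Z_q$ are independent of $(e,B)$.

**Lemma B.2.** *Let $K$ be the final subspace. The learner's expected test error is at least $\mathrm Q(\beta+\mathbb E\|\Pi_KB'\|)$.*

*Proof.* Condition on everything generated. This fixes the classifier. The observed test mean is $O\Pi_K\mu'+\zeta$, where $\zeta\in(OK)^\perp$ has the same law as $-\zeta$.

The component of a test input in $(OK)^\perp$ is $Y\zeta$ plus standard Gaussian noise. It is therefore independent of the pair formed by $Y$ and the component in $OK$. The conditional Bayes error is $\mathrm Q(\|\Pi_K\mu'\|)$.

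Now use $\|\Pi_K\mu'\|\le\beta+\|\Pi_KB'\|$ and Jensen's inequality. ∎

It remains to prove $\mathbb E\|\Pi_KB'\|\le\rho\delta$ in each case.

### B.3. Proof of Theorem 4.4(i)

*Proof.* **The run uses few linear measurements of $e$.** We simulate the run while keeping $e$ hidden. Each generator of $K$ is stored as a known pair $(v,C)$ representing $ve^\top+C$. The anchor vectors are stored as $(a_j,0)$, and $B$ and $Z_t$ as $(0,B)$ and $(0,Z_t)$. The map $H_u$ sends $(v,C)$ to $(h_uv,h_uC)$.

Let $V$ and $\mathcal C$ be the spans of the first and second entries of the stored pairs. Then $\dim V\le m+q$ and $\dim\mathcal C\le2q+1$. Whenever we store a new pair, we measure $\Pi_Ee$, where

$$E=\operatorname{span}\{C^\top v:\ v\in V,\ C\in\mathcal C\}.$$

These measurements determine all inner products between generators, because

$$\langle ve^\top+C,\ v'e^\top+C'\rangle=v^\top v'+v^\top C'e+v'^\top Ce+\langle C,C'\rangle.$$

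The inner products and independent randomness suffice to carry out Section B.2. They determine the law of the initial images. In step 1, they determine $OZ_t$; writing $x$ as a combination of the known images then gives a pair for $x_t$. In step 2, they determine the projection and the distance.

The run thus accesses $e$ through at most $n=(m+q)(2q+1)$ adaptively chosen orthonormal linear functionals. After each measurement, the unmeasured component of $e$ is uniform on a sphere. So the successive values have the law of successive coordinates of $e$, and

$$\mathbb E\|\Pi_Ee\|^2\le n/D.$$

Put $g=Be$. Since $B^\top V\subseteq E$ and $BB^\top=\rho^2(D/k)I$,

$$\mathbb E\|\Pi_Vg\|^2\le\rho^2\frac Dk\,\mathbb E\|\Pi_Ee\|^2\le\frac{\rho^2n}{k}.\tag{3}$$

**The matrices $C$ contribute little.** Let $R$ be the span of the rows of $B,Z_1,\dots,Z_q$, and put $\eta=\|\Pi_Re\|$. The space $R$ is independent of $e$, so $\mathbb E\eta^2\le k(q+1)/D$. The rows of every $C\in\mathcal C$ lie in $R$, so $\|Ce\|\le\eta\|C\|_F$.

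Take a unit vector $x=ve^\top+C$ in $K$. Then

$$1\ge\|x(I-ee^\top)\|_F^2=\|C\|_F^2-\|Ce\|^2\ge(1-\eta^2)\|C\|_F^2.$$

Since $xe=v+Ce$ with $v\in V$, we obtain

$$\|\Pi_{V^\perp}xe\|\le\min\Big\{1,\frac{\eta}{\sqrt{1-\eta^2}}\Big\}\le\sqrt2\,\eta.$$

As $B'=ge^\top$, it follows that

$$\langle x,B'\rangle=g^\top xe\le\|\Pi_Vg\|+\sqrt2\,\eta\|g\|.$$

Take the supremum over $x$. Use (3), $\mathbb E\|g\|^2=\rho^2$, $D=k^3$ and Cauchy–Schwarz to get

$$\mathbb E\|\Pi_KB'\|\le\rho\sqrt{\frac nk}+\frac{\rho\sqrt{2(q+1)}}{k}\le\rho\sqrt{\frac{2n}k}=\rho\delta.\qquad∎$$

### B.4. Proof of Theorem 4.4(ii)

Here we show that no choice of coefficients gives the learner a useful vector. We use two published facts.

- **Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995, Corollary 2.1). A family of $R\ge n$ real polynomials of degree at most $\Delta$ in $n$ variables takes at most $(8\mathrm e\Delta R/n)^n$ sign vectors in $\{-,0,+\}^R$.
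- **Lower tail** (Laurent & Massart, 2000, Lemma 1). For weights $\omega_i\ge0$ and independent standard Gaussians $\chi_i$, we have $\sum\omega_i\chi_i^2\ge\sum\omega_i-2\|\omega\|_2\sqrt x$ with probability at least $1-\mathrm e^{-x}$.

Identify the latent space with $\mathbb R^{2k}$, so that $H_u=h_u\oplus h_u$. Put $g=(g_1,g_2)$ and $\bar g=(g_1,-g_2)$.

Condition on $Z_1,\dots,Z_q$. Let $L$ be the span of these vectors and the anchor. Then $\dim L\le m+q$, and $g$ is still standard Gaussian.

Call $x$ *reachable* if, for some clients $u_1,\dots,u_q$,

$$y_0=g,\qquad y_t\in H_{u_t}\big(L+\operatorname{span}(y_0,\dots,y_{t-1})\big),\qquad x\in L+\operatorname{span}(y_0,\dots,y_q).$$

Every element of the final subspace $K$ is reachable.

**Lemma B.3.** *Let $r=(q+1)(m+q)$. With probability at least $1-2/k$, every reachable $x$ satisfies*

$$\|x-\bar g\|^2\ge2k-4r-10-26(q+2)\sqrt{k\log k}.$$

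*Proof.* We may assume $r<2k$, since otherwise the bound is negative.

**Step 1: a bounded family of quadratic forms.** Fix $u_1,\dots,u_q$. Let $\theta$ collect the $(q+1)(q+2)/2$ coefficients multiplying the vectors $y_t$ in the definition of reachability. By induction on $t$,

$$x-\bar g=Mg+Fc,\qquad M=(S-I)\oplus(S+I).$$

Here $S$ is $k\times k$, and $F$ has at most $r$ columns. The entries of $S$ and $F$ are polynomials in $\theta$ of degree at most $q+1$. The vector $c$ lists the coordinates of the $q+1$ elements chosen from $L$.

Define

$$\Xi=I+MM^\top/k+\tau^2FF^\top,\qquad A_{\theta,\tau}=M^\top\Xi^{-1}M.$$

Then $0\preceq A_{\theta,\tau}\preceq kI$. For $\tau>0$ we have the identity

$$z^\top(I+\tau^2FF^\top)^{-1}z=\min_{c'}\big(\|z+Fc'\|^2+\|c'\|^2/\tau^2\big).$$

Choosing $\tau>\|c\|$ gives

$$\|x-\bar g\|^2\ge g^\top A_{\theta,\tau}\,g-1.\tag{4}$$

**Step 2: each fixed form is large.** The matrices $S+I$ and $S-I$ differ by $2I$. Weyl's inequality for singular values, listed in decreasing order, gives

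$$\sigma_j(S+I)+\sigma_{k+1-j}(S-I)\ge2.$$

If $a,b\ge0$ and $a+b\ge2$, then $\min\{a^2,4\}+\min\{b^2,4\}\ge2$. Therefore $\sum_i\min\{\sigma_i(M)^2,4\}\ge2k$.

The eigenvalues of $A_{\theta,0}$ are

$$\frac{\sigma_i(M)^2}{1+\sigma_i(M)^2/k}\ \ge\ \frac{\min\{\sigma_i(M)^2,4\}}{1+4/k}.$$

The difference $A_{\theta,0}-A_{\theta,\tau}$ is positive semidefinite of rank at most $r$. By interlacing, the eigenvalues of $A_{\theta,\tau}$ dominate $2k$ weights in $[0,4]$ whose sum is at least $2k-8-4r$.

Let $n=(q+1)(q+2)/2+1\le(q+2)^2/2$ be the number of variables in $(\theta,\tau)$. Apply the lower-tail bound with $x=10n\log k$. For fixed parameters, with probability at least $1-k^{-10n}$,

$$g^\top A_{\theta,\tau}\,g\ge2k-8-4r-26(q+2)\sqrt{k\log k}.\tag{5}$$

**Step 3: there are few distinguishable forms.** Consider the polynomials

$$\det\Xi\cdot\Big((A_{\theta,\tau})_{ij}-\frac{l}{8k^2}\Big),\qquad i,j\le2k,\quad l\in\mathbb Z,\quad |l|\le8k^3.$$

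There are at most $65k^5$ of them. Their degrees are at most $2k(2q+4)\le8k^{3/2}$. For $k\ge1000$, they take at most $k^{8n}$ sign vectors.

Choose one representative parameter for each sign vector and each sequence of clients. There are at most $N^qk^{8n}\le k^{9n}$ representatives. With probability at least $1-1/k$, inequality (5) holds for all of them.

Since $\det\Xi>0$, two matrices with the same sign vector differ entrywise by at most $1/(8k^2)$. On the event $\|g\|^2\le4k$, their quadratic forms at $g$ differ by at most $1$. This event has probability at least $1-\mathrm e^{-k/4}\ge1-1/k$. Combining this with (4) and (5) proves the lemma. ∎

To finish, note that $\|\Pi_K\bar g\|^2=\|g\|^2-\operatorname{dist}(\bar g,K)^2$ and $\mathbb E\|g\|^2=2k$. Lemma B.3 gives

$$\mathbb E\|\Pi_K\bar g\|^2\le4r+14+26(q+2)\sqrt{k\log k}\le k\delta^2.$$

Since $B'=\rho k^{-1/2}\bar g$, we obtain $\mathbb E\|\Pi_KB'\|\le\rho\delta$. Lemma B.2 completes the proof of Theorem 4.4. ∎

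## C. Proofs of the Corollaries

*Proof of Corollary 4.5.* For the upper bound, run FedPAT with $J=7$. Abort if widening exceeds $100$ times the bound in Lemma 4.1, and output a constant classifier in that case. By Markov's inequality, the expected excess error is at most $2^{-8}+0.005<0.01$. Since $m\le k/\log k$, the term $\log k$ in Theorem 4.3 is $O(k/(m+\sqrt k))$.

For the lower bounds, we may assume $q\le\sqrt k$. Take $\beta=0$ and $\rho=1$ in Theorem 4.4. The expected optimal error tends to $\mathrm Q(1)<0.16$, whereas $\mathrm Q(1/2)>0.30$. For large $k$, a successful learner therefore needs $\delta>1/2$.

In case (i), this means $(m+q)(2q+1)>k/8$. Since $m\le k/8$ for large $k$, we have $q\ge1$, and so

$$q>\frac{k}{24(m+\sqrt k)}.$$

In case (ii), it gives $31(q+2)(m+\sqrt{k\log k})>k/4$, which is the second claim. ∎

*Proof of Corollary 4.6.* By the chain rule, the gradient with respect to $\Phi$ has the form $\Sigma_u\Phi G+\mu_uc^\top$. Here $G$ and $c$ are determined by $\Phi^\top\Sigma_u\Phi$, $\Phi^\top\mu_u$ and the remaining parameters.

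At the start of a visit to client $u$, query $\Sigma_u$ on $\mu_u$ and on the $p$ columns of $\Phi$. In the hard federations, $\Sigma_u$ satisfies the known quadratic equation $(\Sigma_u-I)^2=I/4$. The queried vectors and their answers therefore span a $\Sigma_u$-stable subspace on which $\Sigma_u$ is known.

All local iterates keep their columns in this subspace. Any number of local steps can thus be simulated with $p+1$ queries. The whole run takes at most $TM(p+1)$ queries on these federations, and the lower bound in Corollary 4.5 applies. ∎
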